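\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Bd}{\mathcal{B}}
\newcommand{\Hd}{\mathcal{H}^{d-1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{How Much Can a Kernel-convoluted Classifier Oscillate?\\
Sharp Bounds for the Gaussian Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
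Convolving a neural network with a kernel is meant to suppress oscillations of the classifier and make it robust. Convolution smooths the score, but a smooth score can have a complicated decision boundary. We determine what the Gaussian kernel guarantees in binary classification. First, suppose that the original function takes the values $\pm1$, as in randomized smoothing, and that its positive region has finite perimeter in $\R^d$, $d\ge2$. We show that convolution multiplies the area of the decision boundary by at most $O(\sqrt{d\log d})$, at every bandwidth and with no margin or capacity condition, and that this order is attained. This is a multidimensional counterpart of Sturm's theorem that heat flow creates no sign changes. No finite factor exists for real-valued scores or for the uniform kernel. Second, suppose that the original function is real-valued with finite second moment, and that the input is Gaussian with standard deviation equal to the bandwidth $h$. Let $\eps$ be the fraction of the root mean square score that survives convolution, and let $\kappa=2+\log(1/\eps)$. We show that the input lies within distance $r$ of the decision boundary with probability $O((r/h)\,\kappa\log\kappa)$, uniformly in $d$. This is sharp in high dimension. For bounded scores and small $\eps$, it gives most inputs a robust radius of order at least $h/(\kappa\log\kappa)$, where the standard certificate gives $O(h\eps)$.
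\end{abstract}

\section{Introduction}
Deep classifiers can fit their training data and still change their predictions many times between nearby inputs. Such oscillations are a common explanation for overfitting and for adversarial examples, and they motivated the Mixup method (Zhang et al.\ 2018). Kim et al.\ (2021) proposed to suppress them through the model itself. Their kernel-convoluted model (KCM) replaces a function $f$ by a local average $f^K=K*f$. When $f$ is a hard classifier and $K$ is Gaussian, the sign of $f^K$ is the majority vote used in randomized smoothing (Cohen, Rosenfeld, and Kolter 2019).

Kim et al.\ bound the excess surrogate risk of the KCM. Their experiments also show a smoother decision boundary and, together with Mixup, greater robustness. The risk bounds do not address these observations, and the regularity of $f^K$ does not explain them. A classifier depends only on the sign of its score. Where averaging nearly cancels the two classes, the score is tiny, and derivative bounds do not limit how often it changes sign. In dimension one, Sturm's theorem settles the matter: Gaussian convolution never increases the number of sign changes. In higher dimensions the area of the zero set can increase (Huang and Jiang 2024).

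In this paper, we ask how much a Gaussian KCM can oscillate. In the first part, we consider hard classifiers and compare the area of the new decision boundary with that of the old one. It is not evident that the ratio is bounded even in the plane. We show that its supremum has order $\sqrt{d\log d}$. The upper bound holds because many sign changes require deep cancellation, and a $\pm1$-valued function can cancel deeply only if its own boundary is large. The logarithm is necessary because cancellation is cheaper in high dimension.

In the second part, we consider arbitrary real-valued scores, which include networks trained with or without Mixup. No comparison of areas is possible for these. We instead bound the probability that an input carrying Gaussian noise is close to the decision boundary. The bound does not involve the dimension or the architecture, and it deteriorates only about logarithmically as the score becomes small. Our contributions are the following.

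\begin{itemize}
\item For hard binary classifiers of finite perimeter and $d\ge2$, the largest factor by which Gaussian convolution can enlarge the decision boundary is $\Theta(\sqrt{d\log d})$ (Theorem \ref{thm:area}).
\item For real-valued scores and Gaussian input noise at the scale of the bandwidth, we prove a dimension-free robustness bound with no pointwise margin condition. It is sharp in high dimension (Theorem \ref{thm:robust}) and gives a bound on the adversarial risk (Corollary \ref{cor:risk}).
\item We show that the kernel matters. The first result fails for the uniform kernel, and the second fails for every compactly supported kernel (Proposition \ref{prop:fail}).
\end{itemize}

We first review related works. We then present the area bound and the robustness bound, and conclude with their limitations. All proofs are in the Supplementary material at the end of the paper.

\section{Related works and preliminaries}
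Guarantees for smoothed classifiers usually start from a margin. If $|f|\le1$ and $K$ is Gaussian with bandwidth $h$, the prediction at $x$ is constant within the radius
\begin{equation}\label{eq:cert}
h\,\Phi^{-1}\big((1+|f^K(x)|)/2\big),
\end{equation}
where $\Phi$ is the standard normal distribution function (Cohen, Rosenfeld, and Kolter 2019; Salman et al.\ 2019). This radius vanishes linearly with the score. The probability of lying near the decision boundary controls the gap between adversarial and standard risk (Zhang et al.\ 2019). The area of the boundary is a measure of complexity in learning theory (Klivans, O'Donnell, and Servedio 2008) and has been studied for trained networks (Burfitt, Brodzki, and D{\l}otko 2026).

A Gaussian KCM is a solution of the heat equation at a fixed time. Sturm's theorem extends to general parabolic equations on the line (Angenent 1988). In higher dimensions, Lin (1991) and Huang and Jiang (2024) bound the area of the zero set in terms of the growth of the solution, with constants depending on the dimension. Huang and Jiang also show that the Hausdorff dimension of the zero set is monotone in time, whereas its area is not. Convolving an indicator and thresholding at one half is a step of the scheme of Merriman, Bence, and Osher (1994). This step decreases a nonlocal approximation of the perimeter (Esedo\=glu and Otto 2015), which does not control the true perimeter. The coarea formula gives a small perimeter at \emph{some} threshold (Kothari et al.\ 2014; Neeman 2014), but not at a prescribed one. To our knowledge, no bound at the majority threshold in terms of the original perimeter alone was known for any $d\ge2$.

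For polynomials, Kane (2011) bounds the Gaussian area of the zero set linearly in the degree, and Kelley and Meka (2022) control all derivatives at a random point. Lotz (2015) and Lezeau and Lotz (2026) bound neighborhoods of algebraic and Pfaffian zero sets, the latter with applications to neural networks. These results require a function with a bounded description, which we do not assume.

We borrow several ideas. Counting zeros on lines by Jensen's formula follows Donnelly and Fefferman (1988). Passing from perimeter to Hermite coefficients follows Ledoux (1994) and Klivans, O'Donnell, and Servedio (2008). The principle that cancellation forces a large boundary also appears in Steinerberger (2020). Restricting a function to a random ellipse is Kane's device. Sign functions orthogonal to a given subspace are classical in $L^1$ approximation (Hobby and Rice 1965).

\section{Kernel-convoluted classifiers and their boundary area}

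\subsection{Problem setup}
The input space is $\R^d$ and the labels are $\pm1$. We write $|\cdot|$ for the Euclidean norm, $\vol$ for Lebesgue measure, and $\Hd$ for $(d-1)$-dimensional Hausdorff measure, which we call area. For a measurable set $A$, let $\Per(A)$ be its perimeter, the total mass of the measure $|D\mathbf 1_A|$. This is the area of $\partial A$ when $A$ is smooth or polyhedral. The symbols $Z,Z'$ denote independent standard Gaussian vectors. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$. In particular, these constants do not depend on $d$.

\begin{definition}[Gaussian KCM and its decision boundary]
Let $K$ be the density of $N(0,h^2I_d)$. Following Kim et al.\ (2021), the kernel-convoluted model of $f$ is $f^K(x)=\E f(x+hZ)$. Its classifier is $\sign f^K$, and its decision boundary is $\Bd(f^K)=\{x:f^K(x)=0\}$.
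\end{definition}

We write $f_A=2\cdot\mathbf 1_A-1$ for the hard classifier with positive region $A$.

\subsection{The area of the decision boundary}

\begin{theorem}[Area bound]\label{thm:area}
For every $d\ge2$ and $h>0$,
\[
c\sqrt{d\log d}\ \le\ \sup_{A:\ 0<\Per(A)<\infty}\ \frac{\Hd\big(\Bd(f_A^K)\big)}{\Per(A)}\ \le\ C\sqrt{d\log d}.
\]
The lower bound remains true if $A$ ranges only over positive regions of ReLU networks with biases.
\end{theorem}

Theorem \ref{thm:area} shows that Sturm's theorem survives in every dimension for hard classifiers, up to a factor whose order it determines. Nothing is assumed about the curvature or topology of $A$, or about the confidence of the vote. The upper bound rests on the following limit on cancellation.

\begin{proposition}[Cancellation bound]\label{prop:cancel}
If $d\ge2$ and $\Per(A)<\infty$, then
\[
\int_{\{|f_A^K|\le1/2\}}\sqrt{\log\frac1{|f_A^K(x)|}}\ dx\ \lesssim\ h\sqrt{\log d}\ \Per(A).
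\]
\end{proposition}

On each line, the same integral divided by $h$ bounds the number of zeros. Averaging over lines costs a factor $\sqrt d$ and gives the theorem.

The lower bound shows that both losses occur together. Take $h=1$. Parallel stripes with perimeter $\rho$ per unit volume have a smoothed score of size $e^{-\Theta(\rho^2)}$. We construct a classifier with the same perimeter whose score is at most $e^{-c\rho^2\log d}$ on half of the space. A very thin modification then plants a checkerboard of frequency $c\rho\sqrt{(\log d)/d}$ in each of about $d/2$ coordinates, and this checkerboard decides the vote.

\section{Kernel-convoluted models with real-valued scores}

\subsection{Robustness to adversarial examples}
Fix $x_0\in\R^d$ and let the observed input be $X=x_0+hZ$. We make one assumption on the measurable function $f$.
\begin{itemize}
\item[(A)] $0<\E f(X+hZ')^2<\infty$.
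\end{itemize}
Every ReLU network that is not identically zero satisfies (A), as does every hard classifier. Define
\[
\eps_f(x_0)^2=\frac{\E f^K(X)^2}{\E f(X+hZ')^2}\in(0,1],
\qquad
\kappa_f(x_0)=2+\log\frac1{\eps_f(x_0)}.
\]
These quantities, like the classifier, are unchanged when $f$ is multiplied by a positive constant. The number $\eps_f$ is not a margin, since the mean square may come almost entirely from a rare event.

\begin{theorem}[Robustness bound]\label{thm:robust}
Assume (A) and put $\kappa=\kappa_f(x_0)$. For every $d\ge1$ and $r>0$,
\[
\Pb\big(\dist(X,\Bd(f^K))\le r\big)\ \le\ C\,\frac rh\,\kappa\log\kappa .
\]
Conversely, for every sufficiently large integer $k$ and every $d\ge k\log k$, there is a polynomial $f$ with $\kappa_f(x_0)\le k$ for which this probability is at least $c\,(r/h)\,k\log k$ for all $r\le h/(k\log k)$.
\end{theorem}

Thus $99\%$ of the inputs resist every perturbation of length $ch/(\kappa\log\kappa)$. If $|f|\le1$ and $\eps=\eps_f(x_0)$ is small, Markov's inequality shows that the radius \eqref{eq:cert} is $O(h\eps)$ for $99\%$ of the inputs. The dependence on $1/\eps$ therefore improves from linear to $\log(1/\eps)\log\log(1/\eps)$, although the guarantee now concerns most inputs rather than a given one. Letting $r\to0$ bounds the Gaussian-weighted Minkowski area of the decision boundary by $C\kappa\log\kappa/h$.

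Let $R_r(f^K)=\Pb\big(y f^K(X+v)\le0\text{ for some }|v|\le r\big)$ be the adversarial risk, so that $R_0$ is the classification risk.

\begin{corollary}[Adversarial risk]\label{cor:risk}
Let $X=X_0+hZ$, where $X_0$ has any distribution and is independent of $Z$, and let the label $y$ be arbitrary. Every $f$ that satisfies (A) at almost every $X_0$ obeys
\[
R_r(f^K)\le R_0(f^K)+C\,\frac rh\,\E\big[\kappa_f(X_0)\log\kappa_f(X_0)\big].
\]
Moreover, let $p$ be the density of $N(x_0,2h^2I_d)$. For nonzero Lipschitz $f$ and for sets $A$ of finite perimeter, respectively,
\[
\kappa_f(x_0)\le2+h^2\,\frac{\int|\nabla f|^2p}{\int f^2p},
\qquad
\kappa_{f_A}(x_0)\lesssim1+\Big(h\int p\ d|D\mathbf 1_A|\Big)^2 .
\]
\end{corollary}

The corollary holds for all such $f$ at once, so it applies to the output of any training rule, including the KCM with Mixup. It turns a bound on the \emph{average} oscillation of the original function into robustness against \emph{worst-case} perturbations.

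\subsection{The role of the kernel and of hard votes}

\begin{proposition}\label{prop:fail}
\begin{itemize}
\item[(a)] For the Gaussian kernel and $d\ge2$, the ratio $\Hd(\Bd(f^K))/\Per(\{f>0\})$ is unbounded over bounded real-valued $f$.
\item[(b)] For the uniform kernel on $[-1,1]^d$ and $d\ge2$, the supremum in Theorem \ref{thm:area} is infinite.
\item[(c)] Let $K$ be any compactly supported density, and let $U\sim K$ be independent of $Z$. There is $c_K>0$ such that, for every $r>0$, some bounded $f$ satisfies $\E (K*f)(Z)^2\ge c_K\E f(Z-U)^2>0$ and $\Pb(\dist(Z,\Bd(K*f))\le r)\ge0.99$.
\end{itemize}
\end{proposition}

The risk bounds of Kim et al.\ treat symmetric kernels with a finite first moment alike. Proposition \ref{prop:fail} shows that such kernels can act very differently on the decision boundary.

\section{Discussion and conclusions}
We have quantified the premise that Gaussian convolution restrains the oscillations of a classifier. For hard classifiers it enlarges the decision boundary by a factor of order at most $\sqrt{d\log d}$. For real-valued scores it keeps most noisy inputs at distance at least $ch/(\kappa\log\kappa)$ from the boundary. Neither order can be improved.

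The results concern two classes and the exact convolution, not its Monte Carlo approximation. We have not optimized the constants. The extremal examples depend on very precise cancellation, and we do not claim that training produces them.

\section*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Angenent, S. 1988. The zero set of a solution of a parabolic equation. \emph{J. Reine Angew. Math.} 390.

Arora, R.; Basu, A.; Mianjy, P.; and Mukherjee, A. 2018. Understanding deep neural networks with rectified linear units. \emph{ICLR}.

Borwein, P.; and Erd\'elyi, T. 1995. \emph{Polynomials and Polynomial Inequalities}. Springer.

Burfitt, M.; Brodzki, J.; and D{\l}otko, P. 2026. Understanding the geometry of deep learning with decision boundary volume. arXiv:2603.14768.

Cohen, J.; Rosenfeld, E.; and Kolter, J. Z. 2019. Certified adversarial robustness via randomized smoothing. \emph{ICML}.

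Donnelly, H.; and Fefferman, C. 1988. Nodal sets of eigenfunctions on Riemannian manifolds. \emph{Invent. Math.} 93.

Esedo\=glu, S.; and Otto, F. 2015. Threshold dynamics for networks with arbitrary surface tensions. \emph{Comm. Pure Appl. Math.} 68.

Hobby, C. R.; and Rice, J. R. 1965. A moment problem in $L_1$ approximation. \emph{Proc. Amer. Math. Soc.} 16.

Huang, Y.; and Jiang, W. 2024. The nodal sets of solutions to parabolic equations. arXiv:2406.05877.

Kane, D. M. 2011. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. \emph{Comput. Complexity} 20.

Kelley, Z.; and Meka, R. 2022. Random restrictions and PRGs for PTFs in Gaussian space. \emph{CCC}.

Kim, M.; Kim, Y.-g.; Kim, D.; Kim, Y.; and Paik, M. C. 2021. Kernel-convoluted deep neural networks with data augmentation. \emph{AAAI}. arXiv:2012.02521.

Klivans, A.; O'Donnell, R.; and Servedio, R. 2008. Learning geometric concepts via Gaussian surface area. \emph{FOCS}.

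Kothari, P.; Nayyeri, A.; O'Donnell, R.; and Wu, C. 2014. Testing surface area. \emph{SODA}.

Ledoux, M. 1994. Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. \emph{Bull. Sci. Math.} 118.

Lezeau, P.; and Lotz, M. 2026. Tubular neighbourhoods of Pfaffian sets and applications to neural networks. arXiv:2607.08370.

Lin, F.-H. 1991. Nodal sets of solutions of elliptic and parabolic equations. \emph{Comm. Pure Appl. Math.} 44.

Loomis, L. H. 1946. A note on the Hilbert transform. \emph{Bull. Amer. Math. Soc.} 52.

Lotz, M. 2015. On the volume of tubular neighborhoods of real algebraic varieties. \emph{Proc. Amer. Math. Soc.} 143.

Merriman, B.; Bence, J.; and Osher, S. 1994. Motion of multiple junctions: a level set approach. \emph{J. Comput. Phys.} 112.

Neeman, J. 2014. Testing surface area with arbitrary accuracy. \emph{STOC}.

Salman, H.; et al. 2019. Provably robust deep learning via adversarially trained smoothed classifiers. \emph{NeurIPS}.

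Steinerberger, S. 2020. A metric Sturm--Liouville theory in two dimensions. \emph{Calc. Var. Partial Differential Equations} 59.

Zhang, H.; Cisse, M.; Dauphin, Y.; and Lopez-Paz, D. 2018. mixup: Beyond empirical risk minimization. \emph{ICLR}.

Zhang, H.; Yu, Y.; Jiao, J.; Xing, E.; El Ghaoui, L.; and Jordan, M. 2019. Theoretically principled trade-off between robustness and accuracy. \emph{ICML}.
\par}

\section*{Supplementary material}
All statements are invariant under rescaling of space, so we take $h=1$ except in Appendix 2. We write $u=f^K$ and use two standard facts.

\medskip\noindent\textbf{(F1)} If $\E f(Z+Z')^2<\infty$, then $m(x)=(\E f(x+Z)^2)^{1/2}$ is finite. The formula $u(x+w)=\E[f(x+Z)e^{w\cdot Z-w\cdot w/2}]$, for $x\in\R^d$ and $w\in\mathbb C^d$, extends $u$ to an entire function. By Cauchy--Schwarz, $|u(x+w)|\le m(x)e^{|w|^2/2}$. If $|f|\le1$, then $|u(x+w)|\le e^{|\im w|^2/2}$, and $u$ is $1$-Lipschitz on $\R^d$.

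\medskip\noindent\textbf{(F2)} Let $\sigma^2=1+\tau^2$, and expand $f(x+\sigma z)=\sum_\beta g_\beta H_\beta(z)$ in orthonormal Hermite polynomials. Mehler's formula gives $u(x+\tau z)=\sum_\beta(\tau/\sigma)^{|\beta|}g_\beta H_\beta(z)$. In particular, $u\not\equiv0$ unless $f=0$ almost everywhere.

\subsection*{Appendix 1. Proposition \ref{prop:cancel} and the upper bound in Theorem \ref{thm:area}}
We find one point where $|u|$ is not too small, spread this information over a box, and sum over a suitable partition into boxes. For $0<\tau\le1$ and $\sigma^2=1+\tau^2$, let $\Gamma_\tau$ be the convolution of $|D\mathbf 1_A|$ with the density of $N(0,\sigma^2I_d)$. Then $\int\Gamma_\tau=\Per(A)$.

\begin{lemma}\label{lem:signal}
If $f=f_A$ and $a\ge\max\{1,\Gamma_\tau(x)\}$, then
\[
\E u(x+\tau Z)^2\ge\exp\big(-144a^2\log(2/\tau)\big).
\]
\end{lemma}
\begin{proof}
Let $Z_\theta=Z\cos\theta+Z'\sin\theta$. The derivative of $Z_\theta$ in $\theta$ is a standard Gaussian vector independent of $Z_\theta$. Hence $\E|g(Z)-g(Z_\theta)|\le\theta\,\E|\nabla g(Z)|$ for smooth $g$. For $g=f_A(x+\sigma\,\cdot)$, mollification gives $\E|g(Z)-g(Z_\theta)|\le2\sigma\theta\,\Gamma_\tau(x)\le3a\theta$. Take $\theta=1/(6a)$. Since $g=\pm1$, we have $\sum g_\beta^2=1$ and
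\[
\sum_\beta g_\beta^2(\cos\theta)^{|\beta|}=\E g(Z)g(Z_\theta)=1-\E|g(Z)-g(Z_\theta)|\ge\tfrac12 .
\]
Define $p$ by $(\cos\theta)^p=\tau^2/\sigma^2$. Then $p\ge1$, and $p\le144a^2\log(2/\tau)$ because $\log(1/\cos\theta)\ge\theta^2/2$. By (F2) and Jensen's inequality, $\E u(x+\tau Z)^2=\sum g_\beta^2(\cos\theta)^{p|\beta|}\ge2^{-p}$.
\end{proof}

\begin{lemma}\label{lem:spread}
Let $u$ be entire, let $Q\subset\R^d$ be a convex body, and let $y\in Q$ satisfy $u(y)\ne0$. Suppose that $a\ge8d\diam Q$ and that $|u(y+\zeta v)|\le M$ for all real unit vectors $v$ and all complex $|\zeta|\le a$. Then
\[
\avg_Q\log\frac M{|u|}\le4\log\frac M{|u(y)|}.
\]
\end{lemma}
\begin{proof}
Rescale so that $a=1$. In polar coordinates about $y$, the uniform measure on $Q$ is a mixture of measures on segments $\{y+tv:0\le t\le\ell\}$ with $\ell\le1/(8d)$. Each has density $d\,t^{d-1}/\ell^d\le d/\ell$. It suffices to treat one segment.

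Factor out the zeros $\zeta_j$ of $\zeta\mapsto u(y+\zeta v)$ in the open unit disc by a Blaschke product:
\[
\log\frac M{|u(y+\zeta v)|}=H(\zeta)+\sum_jG_j(\zeta),
\qquad G_j(\zeta)=\log\Big|\frac{1-\bar\zeta_j\zeta}{\zeta-\zeta_j}\Big|,
\]
where $H\ge0$ is harmonic. For $0\le t\le\ell$, Harnack's inequality gives $H(t)\le3H(0)$, and also $G_j(t)\le3G_j(0)$ if $|\zeta_j|\ge2\ell$. If $|\zeta_j|<2\ell$, use $G_j(t)\le\log(2/|t-\re\zeta_j|)$. Against a probability density bounded by $d/\ell$, the mean of this function is at most
\[
1+\log(4d/\ell)\le4\log\big(1/(2\ell)\big)\le4G_j(0),
\]
since $1/(2\ell)\ge4d$. Summing proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cancel}]
Take $\tau=c_0d^{-4}$ with $c_0$ a small absolute constant, and write $\Gamma=\Gamma_\tau$. For a box $Q$, let $s(Q)$ be its shortest side. Start from a grid of cubes so large that each satisfies
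\begin{equation}\label{eq:stop}
1+\avg_Q\Gamma\le16d^2s(Q).
\end{equation}
Whenever a box satisfies \eqref{eq:stop}, cut it in two by halving one of its longest sides. The process stops after finitely many generations and partitions $\R^d$. Each final box has $\diam Q\le2\sqrt d\,s(Q)$. Put $a=2(1+\avg_Q\Gamma)$. The parent of $Q$ has twice its volume and satisfies \eqref{eq:stop}, while $Q$ does not. Therefore
\begin{equation}\label{eq:a}
32d^2s(Q)<a\le128d^2s(Q).
\end{equation}

The points of $Q$ at distance at least $s(Q)/(4d)$ from $\partial Q$ fill a fraction at least $(1-1/(2d))^d\ge1/2$ of $Q$. One of them, $x$, has $\Gamma(x)\le a$. Let $b=144a^2\log(2/\tau)$. We have $|u|\le1$ and $\Pb(|Z|>\sqrt d+\sqrt{2b+2})\le e^{-b-1}$. Lemma \ref{lem:signal} thus gives a point $y$ with
\[
u(y)^2\ge e^{-b}/2,\qquad|y-x|\le\tau\big(\sqrt d+\sqrt{2b+2}\big)\le\frac a{512d^3}\le\frac{s(Q)}{4d},
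\]
provided $c_0$ is small enough. Hence $y\in Q$. By \eqref{eq:a} and (F1), Lemma \ref{lem:spread} applies with $M=e^{a^2/2}$. It gives $\avg_Q\log(1/|u|)\lesssim a^2\log d$, and so
\[
\int_Q\sqrt{\log(1/|u|)}\lesssim\sqrt{\log d}\,\Big(\vol(Q)+\int_Q\Gamma\Big).
\]

Sum over the final boxes that meet $\{|u|\le1/2\}$. The integrals of $\Gamma$ add up to at most $\Per(A)$, and so do the volumes of the boxes with $\avg_Q\Gamma\ge1$. Each remaining box has diameter at most $1/4$ by \eqref{eq:a}, so it lies in $\{|u|\le3/4\}$. This set has volume at most $4\|u-f_A\|_1\le8\Per(A)$. The last inequality follows by mollification from $\|f^K-f\|_1\le\E\int|Z\cdot\nabla f|\le\int|\nabla f|$.
\end{proof}

\begin{lemma}\label{lem:line}
Let $\varphi$ be entire and $1$-Lipschitz on $\R$, with $|\varphi(z)|\le e^{(\im z)^2/2}$ and finitely many real zeros. Their number is at most $C\int_{\{t\in\R:\,|\varphi(t)|\le1/2\}}\sqrt{\log(1/|\varphi(t)|)}\,dt$.
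\end{lemma}
\begin{proof}
For a real zero $t_0$, choose $R>0$ by continuity so that the maximum of $|\varphi|$ on $I=[t_0-R,t_0+R]$ equals $e^{-R^2}/2$. The Lipschitz bound gives $R\ge e^{-R^2}/2$, so $R\ge1/3$. The interval $I$ contributes at least $2R^2$ to the integral. Apply Jensen's formula with radii $4R$ and $8R$ about a point where the maximum is attained. It shows that the tripled interval $3I$ contains at most $(33R^2+\log2)/\log2\lesssim R^2$ zeros. By Vitali's covering lemma, there are disjoint intervals $I$ whose triples cover all real zeros. Sum over these intervals.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:area}]
Since $d\ge2$, either $A$ or its complement has finite volume. Hence $|u|\to1$ at infinity. The set $\Bd(u)$ is then a compact real-analytic set. It is countably $(d-1)$-rectifiable and meets every line in finitely many points. Let $\nu$ be its unit normal. For each unit vector $e$, the area formula, Lemma \ref{lem:line} and Proposition \ref{prop:cancel} give
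\[
\int_{\Bd(u)}|\nu\cdot e|\,d\Hd=\int_{e^\perp}\#\big(\Bd(u)\cap(y+\R e)\big)\,dy\lesssim\sqrt{\log d}\,\Per(A).
\]
The average of $|\nu\cdot e|$ over the unit sphere is at least $c/\sqrt d$.
\end{proof}

\subsection*{Appendix 2. The lower bound in Theorem \ref{thm:area}}
In this appendix, $n$ is an integer larger than an absolute constant, and $M$ is sufficiently large depending on $n$. The constants $c,C$ depend on neither. Put
\[
h=M^{-1/2},\qquad m=\lceil M\sqrt n\,\rceil,\qquad B=Mn^{-1/4}.
\]
Periodic means $2\pi$-periodic in each coordinate.

\begin{lemma}\label{lem:quiet}
There are a periodic function $g:\R^n\to\{-1,1\}$ and a periodic set $T$ of density at least $1/2$ such that $|g^K|\le n^{-m/20}$ on $T$, and $\{g=1\}$ has perimeter at most $CB\sqrt n$ per unit volume.
\end{lemma}
\begin{proof}
Let $S(x)=\sum_{j=1}^n\sin x_j$. We show that, for typical $x$, the density of $S(x+hZ)$ is very close to a fixed $m$-dimensional space $V$. We then compose $S$ with a sign function orthogonal to $V$.

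\emph{Step 1: one coordinate.} For real $\theta$, let
\[
\psi(\theta,z)=\E e^{iMz\sin(\theta+hZ_1)}=\sqrt{\frac M{2\pi}}\int_\R e^{M(-t^2/2+iz\sin(\theta+t))}\,dt.
\]
For complex $|z|\le1/4$, the map $t\mapsto iz\cos(\theta+t)$ is a contraction of the unit disc. Its fixed point $t_0$ is holomorphic in $z$. Set
\[
\Psi(\theta,z)=-t_0^2/2+iz\sin(\theta+t_0)=iz\sin\theta-\tfrac12z^2\cos^2\theta+O(|z|^3),
\]
and note that $|\Psi|\le1$. Move the contour to $t=t_0+s$, $s\in\R$. By Taylor's theorem the exponent becomes $M(\Psi-s^2/2+E(s))$ with $|E(s)|\le|z|s^2\le s^2/4$. Hence
\begin{equation}\label{eq:saddle}
|\psi(\theta,z)|\le\sqrt2\,\big|e^{M\Psi(\theta,z)}\big|\qquad(|z|\le1/4).
\end{equation}
Let $\Psi_0(z)$ be the mean of $\Psi(\theta,z)$ over $\theta\in[0,2\pi]$. We have $\Psi(\theta+\pi,z)=\Psi(\theta,-z)$, which is the conjugate of $\Psi(\theta,z)$ for real $z$. Thus $\Psi_0$ is even and is real on the real axis. As $\Psi_0(z)=-z^2/4+O(|z|^3)$, we can fix an absolute constant $\delta\in(0,1/32]$ such that
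\[
-z^2/2\le\Psi_0(z)\le-z^2/8\qquad\text{on }J=[-4\delta,4\delta].
\]

For real $z\ge\delta$, use instead the contour $t+i\delta\cos(\theta+t)$, $t\in\R$. On it, the imaginary part of the sine is $\cos(\theta+t)\sinh(\delta\cos(\theta+t))\ge\delta\cos^2(\theta+t)$. The modulus of the Gaussian factor grows by $e^{M\delta^2\cos^2(\theta+t)/2}$, and the length element is at most $2\,dt$. Negative $z$ is symmetric, so
\[
|\psi(\theta,z)|\le2\,\E\exp\big(-\tfrac12M\delta|z|\cos^2(\theta+hZ_1)\big)\qquad(z\in\R,\ |z|\ge\delta).
\]
The density of $\theta+hZ_1$ modulo $2\pi$ is at most $C\sqrt M$, so the right side is at most $C|z|^{-1/2}$. If $|\cos\theta|\ge1/2$, splitting according to whether $|hZ_1|\le1/4$ also bounds it by $e^{-cM}$. Therefore
\begin{equation}\label{eq:tail}
|\psi(\theta,z)|\le\min\{e^{-cM},\,C|z|^{-1/2}\}\qquad(z\in\R,\ |z|\ge\delta,\ |\cos\theta|\ge1/2).
\end{equation}

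\emph{Step 2: the space $V$.} Let $T$ consist of those $x$ for which at least $n/2$ coordinates satisfy $|\cos x_j|\ge1/2$ and
\[
\sup_{z\in\mathbb C,\ |z|\le1/8}\Big|\sum_j\Psi(x_j,z)-n\Psi_0(z)\Big|\le8\sqrt n.
\]
For $x$ uniform on a period, each coordinate has $|\cos x_j|\ge1/2$ with probability $2/3$. Cauchy's formula on $|z|=1/4$ and independence bound the expected supremum by $2\sqrt n$. Hence $T$ has density at least $1/2$ for large $n$.

Put $q(z)=\big(1-z^2/(4\delta)^2\big)e^{Mn\Psi_0(z)}$. Let $V$ be the real vector space of functions
\[
v_P(s)=\frac M{2\pi}\int_Jq(z)P(z)e^{-iMzs}\,dz,
\]
where $P$ is a polynomial of degree less than $m$ with $P(-z)=\overline{P(z)}$ on $\R$. These functions are entire and real on $\R$. Since $q$ vanishes at the ends of $J$, two integrations by parts show that they decay like $s^{-2}$ on $\R$.

Fix $x\in T$ and $t\in[0,1]$. The characteristic function of $S(x+hZ)+t$ at $Mz$ is $\chi(z)=e^{iMzt}\prod_j\psi(x_j,z)$. By \eqref{eq:saddle}, $|\chi/q|\le e^{Cm}$ on the complex disc $|z|\le2\delta$. Let $P$ be the Taylor polynomial of $\chi/q$ of degree less than $m$. Then $v_P\in V$, and the coefficients of $P$ are at most $e^{Cm}$. For real $z$ we obtain
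\begin{align*}
|\chi-qP|&\le e^{Cm}|z|^me^{-Mnz^2/8}\le e^{Cm}n^{-m/4}&&(|z|\le\delta),\\
|qP|&\le e^{Cm-cMn}&&(\delta\le|z|\le4\delta),\\
|\chi|&\le e^{-cMn}z^{-2}&&(|z|\ge\delta).
\end{align*}
The first line uses Cauchy's estimates and maximizes at $z^2=4m/(Mn)\le8/\sqrt n$. The third uses the second bound in \eqref{eq:tail} for four coordinates, the first bound for at least $n/2-4$ others, and $|\psi|\le1$ for the rest. Since $Mn\ge m\sqrt n/2$, these bounds give $\int_\R|\chi-qP\mathbf 1_J|\le n^{-m/5}$.

By Fourier inversion, the density $p$ of $S(x+hZ)+t$ satisfies $|p-v_P|\le Mn^{-m/5}$. For $|s|>n+1$ we have $p(s)=0$, and the integrations by parts give $|v_P(s)|\le e^{Cm}s^{-2}$. Using $\int_\R\min\{a,bs^{-2}\}\,ds=4\sqrt{ab}$, we conclude that
\begin{equation}\label{eq:L1}
\|p-v_P\|_1\le(2n+2)Mn^{-m/5}+4\sqrt M\,e^{Cm}n^{-m/10}\le n^{-m/20}.
\end{equation}

\emph{Step 3: a sign function with few jumps in each unit interval.} We first show that, for an absolute constant $C_1$,
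\begin{equation}\label{eq:bern}
|v(s)|\le e^{C_1B}\qquad(v\in V,\ \|v\|_1\le1,\ |\im s|\le5).
\end{equation}
Let $v=v_P$. Fourier inversion gives $|qP|\le1$ on $J$. For $z\in J$ put $y=n^{1/4}|z|$. When $y\le1$ we have $q\ge e^{-m}$, so $|P|\le e^m$. Chebyshev's bound on the growth of a polynomial outside an interval then gives $|P|\le(2ey)^m$ for $y\ge1$. Since $q\le e^{-my^2/16}$, we get $|qP|\le e^{-my}$ for $y\ge C$. Finally, $|e^{-iMzs}|\le e^{5By}$ and $m\ge5B$. The integrand defining $v_P(s)$ is therefore at most $e^{CB}$, which proves \eqref{eq:bern} for large $M$.

Let $b(s)=\sin((C_1+1)Bs)/(s^2+100)$, and let $v_*$ minimize $\|b-v\|_1$ over $V$. Then $\|v_*\|_1\le2\|b\|_1\le1$. For real $|s|\le n$ and large $M$,
\[
|(b-v_*)(s+i)|\ge\frac{\sinh((C_1+1)B)}{n^2+101}-e^{C_1B}\ge1,
\]
while $|b-v_*|\le e^{CB}$ on the disc of radius $4$ about $s+i$. By Jensen's formula, $b-v_*$ has at most $CB$ zeros in $[s,s+1]$. Put $\varphi=\sign(b-v_*)$, with the value $1$ at zeros. The analytic function $b-v_*$ is nonzero almost everywhere. The first-order condition for $v_*$ therefore gives $\int\varphi v=0$ for all $v\in V$.

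\emph{Step 4: the function $g$.} Let $g_t(x)=\varphi(S(x)+t)$. For $x\in T$ and $t\in[0,1]$, \eqref{eq:L1} yields
\[
|g_t^K(x)|=\Big|\int\varphi\,(p-v_P)\Big|\le n^{-m/20}.
\]
The boundary of $\{g_t=1\}$ lies in the level sets $\{S=s_j-t\}$, where $s_j$ are the zeros of $b-v_*$. By the coarea formula, its area per unit volume, averaged over $t\in[0,1]$, is at most
\[
\avg_x\Big[|\nabla S(x)|\cdot\#\{j:s_j\in[S(x),S(x)+1]\}\Big]\le CB\sqrt n.
\]
Take $g=g_t$ for a value of $t$ that does not exceed this average.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:area}]
For $d$ below an absolute constant, take $A$ to be a large ball. The vote changes sign on every line that meets the concentric ball of half the radius, so the ratio is at least $c$.

For larger $d$, let $n=\lfloor(d-1)/2\rfloor$. Use coordinates $(x,y,t)\in\R^n\times\R^n\times\R$, and ignore the remaining coordinate if there is one. Take $g$ and $T$ from Lemma \ref{lem:quiet}, and put
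\[
\eta=n^{-m/40},\qquad\omega=\big\lfloor B\sqrt{\log n}/10\big\rfloor,\qquad W(y)=\prod_{j=1}^n\cos(\omega y_j).
\]
Define a periodic classifier by setting, for $0\le t<2\pi$,
\[
f(x,y,t)=\begin{cases}1&0\le t<\eta(1+W(y)),\\-1&\eta(1+W(y))\le t<2\eta,\\g(x)&2\eta\le t<2\pi.\end{cases}
\]
Its perimeter per unit volume is at most $CB\sqrt n+C(1+\eta\omega\sqrt n)\lesssim B\sqrt n$.

Let $k$ be the density of $hZ_1$ modulo $2\pi$. Then $k\ge e^{-5M}$ and $|k'|\le CM$. Also $W^K=e^{-n\omega^2/(2M)}W$, and $|g^K|\le\eta^2$ on $T$. Convolving first in $t$, we get for $x\in T$
\[
f^K(x,y,t)=\lambda(t)W(y)+O(M\eta^2),\qquad\lambda(t)=2\eta\,k(t)\,e^{-n\omega^2/(2M)}.
\]
Both $5M$ and $n\omega^2/(2M)$ are at most $(m\log n)/200=\frac15\log(1/\eta)$. Hence $\lambda(t)\ge\eta^{7/5}$. As $M\to\infty$ with $n$ fixed,
\begin{equation}\label{eq:plant}
f^K(x,y,t)=\lambda(t)\big(W(y)+o(1)\big)\qquad\text{uniformly over }x\in T,\ y,\ t.
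\end{equation}

For $j\le n$, let $E_j$ be the set where $x\in T$ and $y_j$ is the only coordinate of $y$ within $1/(n\omega)$ of a zero of $\cos(\omega\,\cdot)$. These sets are disjoint. Each $E_j$ is a union of segments parallel to the $y_j$ axis. At the two ends of each segment, $W$ has opposite signs and $|W|\ge\sin^n(1/n)$. By \eqref{eq:plant}, $f^K$ changes sign on every such segment when $M$ is large.

There are $\omega/\pi$ zeros of $\cos(\omega\,\cdot)$ per unit length, and orthogonal projection does not increase area. The area of $\Bd(f^K)$ per unit volume is therefore at least
\[
n\cdot\frac12\cdot\frac\omega\pi\Big(1-\frac2{\pi n}\Big)^{n-1}\ge c\,nB\sqrt{\log n}.
\]
This is at least $c\sqrt{n\log n}$ times the perimeter per unit volume.

Now let $A=\{f=1\}\cap[-R,R]^d$ with $R\to\infty$. The cut adds $O(R^{d-1})$ to the perimeter. Inside the cube, it changes $f^K$ by at most $\eta^2$ except in a boundary layer whose width is independent of $R$. The same ratio thus holds for $A$, up to a constant.

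Finally, mollification and interpolation give compactly supported continuous piecewise linear functions $F_j\to\mathbf 1_A$ in $L^1$ with $\int|\nabla F_j|\to\Per(A)$. These are ReLU networks (Arora et al.\ 2018). By the coarea formula, for large $j$ there is $t_j\in(1/4,3/4)$ such that $A_j=\{F_j>t_j\}$ has perimeter at most $3\Per(A)$. Since $\mathbf 1_{A_j}\to\mathbf 1_A$ in $L^1$, we have $f_{A_j}^K\to f_A^K$ uniformly. The sign changes counted above persist for large $j$.
\end{proof}

\subsection*{Appendix 3. Theorem \ref{thm:robust} and Corollary \ref{cor:risk}}
We use two classical inequalities. The first is the weak-type inequality for the Hilbert transform of a measure (Loomis 1946), applied to point masses and Poisson kernels. For a real polynomial $P$ of degree $j\ge1$, it gives $\vol\{t\in\R:|P'(t)/P(t)|>\lambda\}\le Cj/\lambda$. The second is P\'olya's inequality: if $P$ is also monic, then $\vol\{t\in\R:|P(t)|\le a\}\le4(a/2)^{1/j}$ (see Borwein and Erd\'elyi 1995).

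\begin{lemma}\label{lem:circle}
Let $F\not\equiv0$ be entire, $2\pi$-periodic and real on $\R$. Put $M=\sup_{|\im z|\le1/2}|F(z)|$ and $D=\avg_{[0,2\pi]}\log(M/|F|)$. For every $s>0$,
\[
\vol\Big\{t\in[0,2\pi]:\sup_{z\in\mathbb C,\,|z|\le s}|F(t+z)|>2|F(t)|\Big\}\le Cs(1+D).
\]
\end{lemma}
\begin{proof}
We may assume that $s(1+D)$ is below a small absolute constant. Divide $[0,2\pi]$ into $700$ equal intervals, and fix one of them, $I$. Choose $t_I\in I$ with $\log(M/|F(t_I)|)\le700D$. Let $z_1,\dots,z_N$ be the zeros of $F$ in $|z-t_I|\le1/4$, counted with multiplicity. Jensen's formula gives $N\lesssim D$.

Write $F=PG$, where $P(z)=\prod_j(z-z_j)$ is a real polynomial. On the circle $|z-t_I|=1/2$ we have $|P(z)|\ge|P(t_I)|$. Hence $|G/G(t_I)|\le e^{700D}$ inside this circle. As $G$ has no zeros in $|z-t_I|\le1/4$, the Borel--Carath\'eodory inequality gives $|G'/G|\lesssim D$ on $|z-t_I|\le1/50$. Using $\log|1+w|\le\re w+|w|^2/2$, we find for $t\in I$ and $|z|\le s$ that
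\[
\log\Big|\frac{F(t+z)}{F(t)}\Big|\le CsD+s\Big|\frac{P'(t)}{P(t)}\Big|+\frac{s^2}2\sum_j\frac1{|t-z_j|^2}.
\]
The first term is at most $1/5$. The second exceeds $1/5$ on a set of measure at most $CsN$. Outside the intervals $|t-\re z_j|\le s$, the third has integral at most $sN$. It therefore exceeds $1/5$ on a set of measure at most $7sN$. Since $3/5<\log2$, the lemma follows.
\end{proof}

Call $x\in\R^d$ \emph{$r$-stable} if $|u(x+\zeta v)-u(x)|\le|u(x)|/2$ for all real unit vectors $v$ and all complex $|\zeta|\le r$. The next lemma passes from one random direction to all directions, with no loss in $d$.

\begin{lemma}\label{lem:all}
If $\sup_{|z|\le s}|u(x\cos z+Z'\sin z)|\le2|u(x)|$ with probability at least $1/2$, then $x$ is $(s/12)$-stable.
\end{lemma}
\begin{proof}
Fix a unit vector $v$. By Fubini's theorem, some line $\{y+tv:t\in\R\}$ with $y\perp v$ meets the event in a set of $t$ of Gaussian measure at least $1/2$. This set has Lebesgue measure at least $1$. For $j\ge1$, let $c_j(t)$ be the coefficient of $z^j$ in $u(x\cos z+(y+tv)\sin z)$. It is a real polynomial in $t$ of degree at most $j$, and its coefficient of $t^j$ is $\partial_v^ju(x)/j!$. Cauchy's estimate gives $|c_j(t)|\le2|u(x)|s^{-j}$ on the set above. P\'olya's inequality then gives $|\partial_v^ju(x)|/j!\le|u(x)|(4/s)^j$. Sum the Taylor series at radius $s/12$.
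\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:robust}]
Take $x_0=0$ and $\E f(Z+Z')^2=1$, so that $\E u(Z)^2=\eps^2$. Put
\[
L=2+\E\log_+\big(1/|u(Z)|\big).
\]
This is finite. Indeed, apply Lemma \ref{lem:spread} and (F1) to balls centered at a point where $u\ne0$. The integral of $\log_+(1/|u|)$ over such a ball grows at most polynomially in the radius.

\emph{Step 1: stability in terms of $L$.} Let $F(z)=u(Z\cos z+Z'\sin z)$. For complex $z$, the Hermite generating function shows that the variables $H_\beta(Z\cos z+Z'\sin z)$ are orthogonal, with squared norms
\[
(|\cos z|^2+|\sin z|^2)^{|\beta|}=\cosh(2\im z)^{|\beta|}.
\]
The expansion (F2) with $\tau=1$ converges at complex points, because evaluation is continuous in $f$ by (F1). Since $\cosh1.2<2$, Fatou's lemma gives $\E|F(z)|^2\le1$ for $|\im z|\le0.6$. In the notation of Lemma \ref{lem:circle}, the mean value inequality for $|F|^2$ gives $\E M^2\le C$. Each $F(t)$ with real $t$ has the law of $u(Z)$, so $\E(1+D)\lesssim L$.

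By rotation invariance of $(Z,Z')$, the process $F(t+\cdot)$ has the law of $F$. Lemma \ref{lem:circle} therefore gives $\Pb(\sup_{|z|\le s}|F(z)|>2|F(0)|)\lesssim sL$. Markov's inequality for the conditional probability given $Z$, together with Lemma \ref{lem:all}, yields
\begin{equation}\label{eq:stable}
\Pb(Z\text{ is not }r\text{-stable})\le CrL\qquad(r>0).
\end{equation}

\emph{Step 2: $L$ in terms of stability.} Let $G=\{x:|u(x)|\ge\eps/2\}$. Gaussian hypercontractivity gives $\E|u(Z)|^3\le1$. By H\"older's inequality, $\frac34\eps^2\le\Pb(Z\in G)^{1/3}$. Put $R(x)=1+\dist(x,G)$. The concentration inequality $\Pb(Z\in G)\,\Pb(\dist(Z,G)\ge t)\le e^{-t^2/4}$ gives $\E R(Z)^4\lesssim\kappa^2$.

Let $r(x)$ be the largest $r\le1$ for which $x$ is $r$-stable. It is positive whenever $u(x)\ne0$, which holds almost everywhere. By \eqref{eq:stable} and $\log R\le\log\kappa+R/\kappa$,
\begin{equation}\label{eq:logs}
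\Big(\E\log^2\frac{R(Z)}{r(Z)}\Big)^{1/2}\lesssim\log\kappa+\log L.
\end{equation}

Fix $x$ with $u(x)\ne0$, and write $R=R(x)$ and $r=r(x)$. Let $v$ be a unit vector pointing to a nearest point of $G$, chosen arbitrarily if $x\in G$. Put $\mu(\rho)=\log\max_{|\zeta|\le\rho}|u(x+\zeta v)|$. Then
\[
\mu(r)\le1+\log|u(x)|,\qquad\mu(R)\ge-\kappa,\qquad\mu(eR)\le\log_+m(x)+4R^2,
\]
where the last bound is (F1). Hadamard's three circles theorem gives $\mu(R)-\mu(r)\le(\mu(eR)-\mu(R))\log(R/r)$. Hence
\[
\log\frac1{|u(x)|}\le1+\kappa+\big(\kappa+\log_+m(x)+4R^2\big)\log\frac Rr .
\]
Take expectations, using $\E m(Z)^2=1$, Cauchy--Schwarz and \eqref{eq:logs}. We obtain $L\le C\kappa(\log\kappa+\log L)$. Since $L$ is finite and $\log L\le L/(2C\kappa)+\log(2C\kappa)$, this implies $L\lesssim\kappa\log\kappa$. An $r$-stable point with $u(x)\ne0$ has no zero of $u$ within distance $r$, so \eqref{eq:stable} proves the upper bound.

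\emph{Step 3: sharpness.} Let $n=\lfloor k\log k/10\rfloor$, and let $\mathrm{He}_k$ be the monic Hermite polynomial. Take
\[
f(x)=k^{-k/2}\mathrm{He}_k(x_{n+1})+2^{-n}\prod_{j=1}^nx_j,
\qquad\text{so that}\qquad
u(x)=k^{-k/2}x_{n+1}^k+2^{-n}\prod_{j=1}^nx_j.
\]
Put $a=k^{-k}\E Z_1^{2k}\ge k!/k^k\ge e^{-k}\ge2^{-n}$. In both formulas the two terms are orthogonal. Hence $\E u(Z)^2\ge a$, and (F2) gives $\E f(Z+Z')^2\le2^ka+2^{-n}\le2^{k+1}a$. Thus $\kappa_f(0)\le k$ for large $k$.

For $i\le n$, consider the conditions
\[
|x_{n+1}|\le1,\qquad\min_{j\le n,\,j\ne i}|x_j|>2/n,\qquad\prod_{j\le n,\,j\ne i}|x_j|\ge e^{-n}.
\]
The first two hold with probability at least $c$. The third holds with probability tending to one, since $\E\log|Z_1|>-1$. Under these conditions $u$ is affine in $x_i$, with a root $t_i$ satisfying $|t_i|\le k^{-k/2}(2e)^n\le1/n$. Add the condition $|x_i-t_i|\le r$, where $r\le1/n$. The resulting $n$ events are disjoint, each has probability at least $cr$, and each implies $\dist(x,\Bd(u))\le r$.
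\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:risk}]
A correctly classified input that admits an adversarial example within distance $r$ lies within distance $r$ of $\Bd(f^K)$. Apply Theorem \ref{thm:robust} conditionally on $X_0$.

For Lipschitz $f$, use (F2) with $\tau=1$ and normalize $\sum g_\beta^2=\int f^2p=1$. Then $\sum|\beta|g_\beta^2=2\int|\nabla f|^2p$. Jensen's inequality gives $\eps_f^2=\sum2^{-|\beta|}g_\beta^2\ge2^{-\sum|\beta|g_\beta^2}$, which yields the first bound on $\kappa$. The second is Lemma \ref{lem:signal} with $\tau=1$.
\end{proof}

\subsection*{Appendix 4. Proposition \ref{prop:fail}}
(a) Let $A_\delta$ be the ball of radius $\delta$ about the origin, and let $f=-1+2\cdot\mathbf 1_{A_\delta}/(K(0)\vol(A_\delta))$. As $\delta\to0$, $\Per(\{f>0\})\to0$. The radial functions $f^K$ converge uniformly to $-1+2K/K(0)$, so they vanish on spheres whose radii stay bounded below.

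(b) Take $\omega\ge1$ with $\sin\omega\ne0$, and let
\[
A=\{x:0<(x_1\bmod2)<1+\cos(\omega x_2)/(2\omega)\}.
\]
Its perimeter per unit volume is at most $2$. Direct integration gives $K*f_A=\sin\omega\,\cos(\omega x_2)/(2\omega^2)$, whose zero set has area $\omega/\pi$ per unit volume. Take $\omega$ large and intersect $A$ with a sufficiently large cube.

(c) Suppose that $|U_1|\le R$ almost surely. The function $\omega\mapsto\E e^{i\omega U_1}$ is analytic and not identically zero, so it is nonzero at some $\omega\ge\pi/\min\{r,1\}$. Let $f=\mathbf 1_{\{x_1>R+4\}}+\eta\cos(\omega x_1)$ with $\eta>0$. On $\{x_1<4\}$, the function $K*f$ is a nonzero sinusoid of frequency $\omega$. Every point with $x_1\le3$ is therefore within distance $r$ of a sign change, and $\Pb(Z_1\le3)>0.99$. As $\eta\to0$, the ratio of the two second moments tends to a positive limit that depends only on $K$. \qed

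\end{document}
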